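# Universal Classical Verification of Quantum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical client holding a few labelled examples may want the result of a quantum learning algorithm whose quantum data is held by an untrusted server. Known protocols provide this for particular Fourier-based learners under a sparsity promise. We show that, for uniformly distributed inputs, it is possible for every algorithm and every distribution of labels, provided that the server can also make classical label queries.

An algorithm that consumes $m$ quantum examples of an arbitrary Boolean function can be verified from $O(m)$ classical random examples. An algorithm that consumes $m$ mixture-of-superpositions examples of an arbitrary noisy distribution can be verified from $O(m^2)$ classical examples carrying two labels each. Both bounds are optimal. Soundness is statistical if the client sends one batch of single-qubit states, and it rests on Learning with Errors if the client is entirely classical. We prove that neither the server's queries nor the second label can be dropped in general.

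The method extends to adaptive quantum algorithms whose queries are well spread. As a consequence, some classical computations can be verified efficiently by using a server with quantum data access, but only at exponential cost by using a server with classical data access.

## 1 Introduction

Mahadev's protocol [Mah18] lets a classical client verify any efficient quantum computation on a known input. Learning from quantum data poses an additional problem. The input is now a quantum state that encodes exponentially many labels, and the client has seen only a few of them, at points that it did not choose. A server can therefore cheat by running the right circuit on the wrong state.

Caro, Hinsche, Ioannou, Nietner and Sweke [CHINS24] initiated the study of this problem. They verify agnostic quantum learning of parities and of Fourier-sparse functions, under the promise that the data has a sparse Fourier spectrum of approximately known total weight. Their certificate is a list of the non-zero Fourier coefficients. The method is thus tied to data with a short description, and they present it as a proof of principle. Subsequent work [CEHINS24] showed that classical interaction cannot reduce the client's query complexity for a broad family of testing problems.

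We address the general question behind this line of work:

> *Can a client with classical random examples obtain everything that can be computed from quantum examples?*

We answer it positively when the server can label points of the client's choice. This ability is the standard assumption in classical verification of learning [GRSY21, GJKRSS24], and we show that without it the answer is negative. Our protocol certifies the server's quantum data itself, so it needs no structure in the learning problem and no short description of the data.

### 1.1 Framework

**Data:** Inputs are uniform on $\{0,1\}^n$ and labels are $\pm1$. A distribution $\mathcal D$ is described by $\phi(x)=\mathbb E[y\mid x]$, and its total Fourier weight is $s=\mathbb E_x[\phi(x)^2]$. We call $\mathcal D$ *functional* if $\phi=g$ is $\pm1$-valued.

The quantum data consists of the mixture-of-superpositions examples $\rho_{\mathcal D}$ of [CHINS24]. For functional $\mathcal D$, these are the usual quantum examples. A *label query* at $x$ returns a fresh label with mean $\phi(x)$.

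**The verifier's information:** The verifier never chooses the points on which it sees trusted labels. We consider three settings.

- **(F)** $\mathcal D$ is any functional distribution. The verifier receives random examples $(x,y)$.
- **(D)** $\mathcal D$ is arbitrary. The verifier receives *double examples* $(x,y,y')$, whose labels are independent given $x$.
- **(W)** $\mathcal D$ satisfies $s\in[a^2,b^2]$ for known $0\le a\le b\le 1$. The verifier receives random examples.

Setting (W) keeps the weight promise of [CHINS24] and drops their sparsity promise. It includes every Boolean function under classification noise of known rate.

**Emulation:** A protocol *emulates* an algorithm $A$ if the honest interaction approximately reproduces the output of $A$, and a dishonest prover can do little more than cause a rejection. We consider two kinds of verifier.

- A *BB84 verifier* is classical, except that it sends one batch of qubits, each in one of the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. For this verifier, soundness holds against all provers.
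- A *classical verifier* has no quantum abilities. For this verifier, soundness holds against efficient provers under the Learning with Errors (LWE) assumption, in the sense made precise in Section 2.2.

### 1.2 Overview of the Main Results

**Theorem 1 (Universal verification – Informal).** *Let $A$ be any efficient quantum algorithm that uses $m$ copies of $\rho_{\mathcal D}$. With either kind of verifier, $A$ can be efficiently emulated by interacting with a prover that has copies of $\rho_{\mathcal D}$ and classical label queries. For constant error, the verifier uses*

1. *$O(m)$ examples in setting (F);*
2. *$O(m^2)$ double examples in setting (D);*
3. *$O(m^4)$ examples in setting (W), if $b^2-a^2$ is at most a small constant times $m^{-2}$.*

In particular, every class that can be efficiently agnostically learned from these quantum examples is efficiently verifiable (Corollary 1). The theorem also covers problems for which classical queries are of little use. For instance, it lets the client decide Forrelation from $O(1)$ random examples, although deciding it alone takes exponentially many classical queries [AA15].

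Our second result concerns algorithms that choose their queries adaptively. Call such an algorithm *$\kappa$-smooth* if its average query distribution is at most $\kappa$ times the uniform one.

**Theorem 2 (Adaptive algorithms and the power of quantum provers – Informal).** *In setting (F), every $\kappa$-smooth quantum algorithm with $T$ queries can be efficiently emulated from $O(\kappa T^2)$ random examples, if the prover has quantum queries. In contrast, some problem has a $1$-smooth classical algorithm with $O(n)$ queries, yet any protocol for it whose prover makes only classical queries needs $2^{\Omega(n)}$ examples or queries.*

Quantum data access can thus make a computation verifiable even when it is not needed to perform that computation.

Finally, we show that the resources in Theorem 1 are necessary.

**Theorem 3 (Optimality – Informal).** *The bounds $O(m)$ in (F) and $O(m^2)$ in (D) cannot be improved. Already for $m=O(1)$, exponentially many examples may be needed if the prover has no label queries. The same holds if the verifier has single noisy labels and no information about $s$.*

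| Labels | Verifier's data | Prover's data | Verifier's examples, worst case over $A$ |
|---|---|---|---|
| deterministic | single labels | $\rho_{\mathcal D}$ and queries | $\Theta(m)$ |
| arbitrary | double labels | $\rho_{\mathcal D}$ and queries | $\Theta(m^2)$ |
| $s$ known | single labels | $\rho_{\mathcal D}$ and queries | $O(m^4)$ |
| arbitrary | single labels | $\rho_{\mathcal D}$ and queries | $2^{\Omega(n)}$ |
| deterministic | single labels | $\mathrm{poly}(n)$ copies of $\rho_{\mathcal D}$ | $2^{\Omega(n)}$ |

For a fully classical verifier, the restriction to efficient dishonest provers is also necessary (Remark 1).

### 1.3 Related Work

**Verification of quantum learning:** The protocols of [CHINS24], and their extension to noisy devices [MSD24], concern specific Fourier-based tasks. They need neither label queries nor cryptography. Theorem 3 and Remark 1 show that no universal protocol can share these features.

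The generic protocols of [CEHINS24] require a verifier with trusted quantum data and a quantum channel. Their no-go theorem concerns distinguishing one fixed instance from a family of alternatives. It is consistent with Theorem 1, and we use its argument, which also appears in [MS23, CHINS24], for several lower bounds.

**Verification of classical learning:** Hiding trusted examples among questions to the prover is an idea of [GRSY21]. In [GJKRSS24] it is developed into a query-to-sample reduction for suitably structured non-adaptive queries with uniform marginals. Theorem 2 allows arbitrary adaptivity, and it shows that this is impossible with classical provers. Proofs of superposition access to a random oracle, for a verifier that can query the oracle, appear in [YZ21].

**State certification:** Many states can be certified by single-qubit measurements if the verifier can query their amplitudes [HPS24]. Trusted classical queries are used in this way to acquire phase states in [ACKM25], and to verify particular oracle problems in [IPO26]. Our verifier has no trusted queries. It treats the prover's answers as untrusted quantum measurements, as is done in steering-based self-testing [SH16]. Pairs of labels have been used classically to assess predictors of $\phi$, for example in [JTDM24].

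**Verification of quantum computation:** We use history states [KSV02], their verification by $X$ and $Z$ measurements [FHM18], cut-and-choose for sampling [CLLW22], teleportation through BB84 states [Mor20], and remote state preparation [GMP23]. The recent protocol of [KKR26] lets a classical client run a circuit on a quantum input supplied by the server. None of these results establishes that such an input matches the client's data. That is the step we supply.

### 1.4 Techniques and Proof Overview

**Certifying an example:** After a Hadamard gate on the label, a quantum example is proportional to $\sum_x|x\rangle(|0\rangle+g(x)|1\rangle)$. The prover hands over a state, and the verifier secretly chooses one of three tests.

- *Coherence:* Check that the part with label $0$ is the uniform superposition.
- *Consistency:* Measure $x$, ask the prover for $g(x)$, and compare the answer with the label qubit.
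- *Data:* Ask the prover for the label of a trusted random example.

The last two tests almost never involve the same point. However, a prover that wants to lie in the consistency test and answer truthfully in the data test must recognize the point it is asked about. This requires a record of $x$, and such a record makes the coherence test fail. Lemma 3 expresses this as an inequality with absolute constants.

**Noise:** A mixture-of-superpositions example is a mixture of one pure state and a classical part. The classical part is sampled exactly by a double example whose labels disagree. The pure state is certified by the same three tests, with real-valued answers.

**Computation:** We apply the tests to the history state of $A$. Checking a history state takes many rounds, but only the data test consumes examples. We keep the errors of the two kinds of test separate, so the length of the computation does not enter the sample complexity.

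For an adaptive algorithm, the prover's answers define an operator-valued oracle. The tests force the prover to hold a history state for that oracle, and the data test shows that it is close to the true oracle.

### 1.5 Directions for Future Work

Our bounds are optimal for general algorithms, but agnostic learning tolerates small changes to the data. Can every efficient quantum agnostic learner be verified from a number of examples that depends only on the accuracy and confidence? Our verifier's running time is also a large polynomial in the size of $A$, and it would be valuable to make it succinct. Finally, we leave open what can be verified when the input marginal is unknown.

### 1.6 Structure of the Paper

Section 2 gives definitions and the results that we quote. Section 3 contains the certification inequality, and Section 4 constructs the protocol. Section 5 proves Theorems 1 and 2, and Section 6 proves Theorem 3.

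## 2 Notation and Preliminaries

### 2.1 Quantum Data and Algorithms

For $h:\{0,1\}^n\to[-1,1]$, define the unnormalized vector
$$|w_h\rangle=2^{-n/2}\sum_x|x\rangle\big(|0\rangle+h(x)|1\rangle\big).$$
We always write quantum examples with a Hadamard gate applied to the label qubit. In this basis, the mixture-of-superpositions example is
$$\rho_{\mathcal D}=\tfrac12\,\mathbb E_g\,|w_g\rangle\langle w_g|,$$
where the signs $g(x)$ are independent with means $\phi(x)$. We also define the unit vector
$$|v\rangle=|w_\phi\rangle/\sqrt{1+s}.$$
In the functional case, $\rho_{\mathcal D}=|v\rangle\langle v|$.

A *quantum query* to a $\pm1$-valued function $g$ is the gate $O_g|c,x\rangle=g(x)^c|c,x\rangle$, where $c\in\{0,1\}$. Consider an algorithm with $T\geq1$ queries, run on $g$. Let $q_j(x)$ be the probability that measuring the query register just before query $j$ gives $(1,x)$. For $\kappa\ge1$, the algorithm is *$\kappa$-smooth on $g$* if
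$$\sum_{j=1}^Tq_j(x)\le\kappa T2^{-n}\qquad\text{for all }x.$$

Algorithms are circuits of $X$, Hadamard and Toffoli gates, possibly with query gates. Ancillas start in $|0\rangle$, and the output is obtained by measuring designated qubits in the computational basis. All our data states and oracles are real, so this gate set loses no generality, up to an arbitrarily small error [Aha03].

Each of the three gates is Hermitian. Each is also a real combination of tensor products of $I,X,Z$ whose coefficients have absolute values summing to at most $3$. The *size* of a circuit bounds its numbers of gates and qubits. We write $\nu_A$ for the output distribution of $A$ on the true data.

### 2.2 Interactive Verification

**Definition 1 (Emulation).** A pair $(V,P)$ *$\delta$-emulates* $A$ on $\mathcal D$ if the following hold.

- **Completeness:** The output of $V$ after interacting with $P$ is within total variation distance $\delta$ of $\nu_A$.
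- **Soundness:** For every prover $P^*$ and every $[0,1]$-valued function $F$ with $F(\mathrm{reject})=0$, the output of $V$ after interacting with $P^*$ satisfies
$$\mathbb E[F(\mathrm{output})]\le\mathbb E_{\nu_A}[F]+\delta.$$

For *statistical* soundness, $P^*$ is unbounded and knows $\mathcal D$, but it does not see the verifier's examples.

For *computational* soundness, all parameters are polynomial in a security parameter $\lambda$, and the inequality is required for sufficiently large $\lambda$. Here $P^*$ is efficient and $F$ is the acceptance probability of an efficient test. In this context, *efficient* means a polynomial-size quantum circuit with arbitrary quantum advice, which may depend on $\mathcal D$.

The advice can contain polynomially many examples of every kind. Such a circuit can also simulate all queries whenever the labels are generated by some polynomial-size circuit, which the honest parties need not know. For other distributions, our proofs allow $P^*$ to query $\mathcal D$ provided that Fact 2 below holds for circuits with this oracle. This proviso is needed because an arbitrary truth table could encode an LWE solver. The statistical results need no assumption.

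### 2.3 Quoted Results

**Fact 1 (Density matrix exponentiation [LMR14, KLLOY17]).** *For $t\geq1$, the controlled unitary $e^{-i\rho t}$ can be implemented efficiently to diamond-norm error $\zeta$ from $O(t^2/\zeta)$ copies of $\rho$.*

**Fact 2 (Remote preparation of BB84 states [GMP23, Theorems 1.1 and 4.33]).** *Assume that LWE is hard for polynomial-size quantum circuits with quantum advice. Let $N$ and $1/\delta_0$ be polynomial in $\lambda$. There is a polynomial-time protocol between a classical verifier with input $\theta\in\{0,1\}^N$ and a quantum prover, in which the verifier either rejects or obtains $d\in\{0,1\}^N$, such that:*

1. *With the honest prover, up to negligible error, the verifier accepts, $d$ is uniform, and the prover holds $H^\theta|d\rangle$.*
2. *For every efficient prover there is a completely positive, trace-non-increasing map $\mathcal S$ with the following property. For every $\theta$, the subnormalized accepted state of $d$ and the prover's memory is indistinguishable by efficient tests, up to advantage $\delta_0$, from*
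$$\mathbb E_d\Big[|d\rangle\langle d|\otimes\mathcal S\big(H^\theta|d\rangle\langle d|H^\theta\big)\Big].$$

In [GMP23], the map $\mathcal S$ appends a fixed subnormalized state and undoes an efficient isometry. A stronger simulation-based form of remote state preparation is given in [KKR26, Corollary 2].

## 3 Certifying Quantum Examples from Random Examples

### 3.1 The Structure of Mixture-of-Superpositions Examples

We first reduce mixed examples to the pure state $|v\rangle$.

**Lemma 1.** *For every $\mathcal D$,*
$$\rho_{\mathcal D}=\frac{1+s}{2}\,|v\rangle\langle v|+\mathbb E_x\Big[\frac{1-\phi(x)^2}{2}\,|x,1\rangle\langle x,1|\Big].\tag{1}$$
*Hence $\rho_{\mathcal D}$ is prepared by drawing a double example $(x,y,y')$ and outputting $|v\rangle$ if $y=y'$, and $|x,1\rangle$ otherwise.*

*Proof.* We have $\mathbb E[g(x)]=\phi(x)$ and
$$\mathbb E[g(x)g(x')]=\phi(x)\phi(x')+\mathbf 1_{x=x'}\big(1-\phi(x)^2\big).$$
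Substituting these into the definition of $\rho_{\mathcal D}$ gives (1). The second claim follows from $\Pr[y\ne y'\mid x]=(1-\phi(x)^2)/2$. ∎

The honest prover can extract $|v\rangle$ from its data.

**Lemma 2.** *A state within trace distance $\zeta$ of $|v\rangle$ can be prepared from copies of $\rho_{\mathcal D}$ in time $\mathrm{poly}(n,1/\zeta)$.*

*Proof.* If $2^n\le2/\zeta$, measure copies to obtain classical examples, estimate every value of $\phi$, and prepare the state directly.

Otherwise, let $\Gamma$ be the second term of (1), so that $0\le\Gamma\le2^{-n-1}I$. The top eigenvalue $\mu$ of $\rho_{\mathcal D}$ is at least $1/2$, and all other eigenvalues are at most $2^{-n-1}\le1/4$. The top eigenvector $v'$ satisfies
$$\mu\,(I-|v\rangle\langle v|)\,v'=(I-|v\rangle\langle v|)\,\Gamma v'.$$
It is therefore within trace distance $2^{-n}\le\zeta/2$ of $|v\rangle$.

Using Fact 1, apply phase estimation for $e^{-i\rho_{\mathcal D}}$ to a fresh copy, and keep the copy if the estimated eigenvalue exceeds $3/8$. Because the spectral gap is constant, this implements the measurement of $|v'\rangle\langle v'|$ to any inverse-polynomial accuracy. The ideal measurement succeeds with probability $\mu\geq 1/2$, so $O(\log(2/\zeta))$ attempts suffice. ∎

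### 3.2 The Certification Inequality

Let $\Phi=\sum_{x,c}|x,c\rangle\otimes\Phi_{xc}$ be any vector, not necessarily normalized, on an example register and a further space $\mathcal H$. For each $x$, let $B_x$ be a Hermitian operator on $\mathcal H$ with $\|B_x\|\le1$. It represents the observable that the prover measures when asked for $\phi(x)$. The operators $B_x$ need not commute.

Put $e=2^{-n/2}\sum_x\Phi_{x0}$, and define
$$\begin{aligned}
\mathrm{coh}(\Phi)&=\sum_x\|\Phi_{x0}-2^{-n/2}e\|^2,\\
\mathrm{con}(\Phi)&=\sum_x\|\Phi_{x1}-B_x\Phi_{x0}\|^2,\\
\mathrm{dat}(\Phi)&=\mathbb E_x\|(B_x-\phi(x))\Phi\|^2 .
\end{aligned}$$
In the last line, $x$ is uniform and unrelated to the example register. Only $\mathrm{dat}$ depends on $\mathcal D$.

**Lemma 3 (Certification).** *For all $\Phi$ and $(B_x)_x$,*
$$\|(I-|v\rangle\langle v|)\Phi\|^2\le4\,\mathrm{coh}(\Phi)+3\,\mathrm{con}(\Phi)+3\,\mathrm{dat}(\Phi).$$

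*Proof.* The left side is at most $\|\Phi-w_\phi\otimes e\|^2$. The part of this difference with $c=0$ has squared norm $\mathrm{coh}(\Phi)$. For the part with $c=1$, write
$$\Phi_{x1}-2^{-n/2}\phi(x)e=(\Phi_{x1}-B_x\Phi_{x0})+B_x(\Phi_{x0}-2^{-n/2}e)+2^{-n/2}(B_x-\phi(x))e.$$
Summed over $x$, the squared norms of the first two terms are at most $\mathrm{con}(\Phi)$ and $\mathrm{coh}(\Phi)$, respectively.

The vector $e$ is obtained by applying the contraction $\langle+|^{\otimes n}\langle0|$ to the example register of $\Phi$, and $B_x$ does not act on that register. Hence $\|(B_x-\phi(x))e\|\le\|(B_x-\phi(x))\Phi\|$, and the third term contributes at most $\mathrm{dat}(\Phi)$. Finally, the squared norm of a sum of three vectors is at most three times the sum of their squared norms. ∎

## 4 The Verification Protocol

Fix $\delta_0\in(0,1)$ and a circuit $C$ of size $S$ of one of the following two types. Each type comes with a parameter $M$.

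- An *example circuit* takes $m'\le m$ copies of $|v\rangle$, where $m\ge1$, and makes no queries. We set $M=3m$. The honest prover has copies of $\rho_{\mathcal D}$ and label queries.
- A *query circuit* takes no examples, makes $T$ queries, and is $\kappa$-smooth on $g$. Here we are in setting (F), and we set $m'=0$ and $M=2\kappa T^2/\delta_0$. The honest prover has quantum queries.

Let $\omega=b^2-a^2$ in setting (W), and $\omega=0$ otherwise. The goal of this section is the following statement.

**Proposition 1.** *Suppose that $\omega\le\delta_0^2/M$. Then $C$ can be $6\delta_0$-emulated by a BB84 verifier with statistical soundness. Under the assumption of Fact 2, it can also be $6\delta_0$-emulated by a classical verifier with computational soundness. Both parties run in time $\mathrm{poly}(n,S,M,1/\delta_0,\lambda)$. The verifier uses $O(M/\delta_0^2)$ examples in (F), and $O(M^2/\delta_0^5)$ examples in (D) and (W).*

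In Sections 4.1 and 4.2, we let the verifier receive qubits and measure each in the $X$ or $Z$ basis. Section 4.3 removes this ability.

### 4.1 A Single Round

Let $L=\lceil2S/\delta_0\rceil$. Write $C$ as $U_L\cdots U_1$, with its gates placed among positions $S+1,\dots,2S$ and with identity gates elsewhere. Let $\psi_t$ be its state after $t$ steps on the true data. With the $L$-qubit clock states $|t\rangle=|1^t0^{L-t}\rangle$, the history state is
$$|\mathrm{hist}\rangle=(L+1)^{-1/2}\sum_{t=0}^L|t\rangle\otimes\psi_t.$$
The honest prover prepares it by applying the gates of $C$ controlled on the clock.

A round has three steps.

1. The prover sends a clock register and a work register.
2. The verifier measures them and sends a point $x$. It sends $0^n$ if it needs no answer.
3. The prover replies with a fixed-precision number $r\in[-1,1]$. In setting (F), the reply is a sign.

Malformed replies are replaced by $1$. By purification and dilation, any behaviour of the prover in a round is described by a *strategy* $(\Psi,(B_x)_x)$. Here $\Psi$ is a unit vector on the two registers and a private space $\mathcal H_P$. The reply to $x$ is obtained by measuring the Hermitian contraction $B_x$ on $\mathcal H_P$.

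In setting (F) we can take $B_x^2=I$. Then
$$O_B=\sum_{c,x}|c,x\rangle\langle c,x|\otimes B_x^{\,c}$$
is a Hermitian unitary. Let $U_t^B=O_B$ if $U_t$ is a query gate, and $U_t^B=U_t$ otherwise.

Put $\Psi_t=(\langle t|\otimes I)\Psi$, and let $\Pi_0$ project the ancillas onto $|0\cdots0\rangle$. We measure the quality of a strategy by $\eta=\mathrm{dat}(\Psi)$ and by
$$\begin{aligned}
\gamma={}&\Big(1-\sum_{t=0}^L\|\Psi_t\|^2\Big)+\|(I-\Pi_0)\Psi_0\|^2+\sum_{t=1}^L\|\Psi_t-U_t^B\Psi_{t-1}\|^2\\
&+\sum_{i=1}^{m'}\big(\mathrm{coh}_i(\Psi_0)+\mathrm{con}_i(\Psi_0)\big).
\end{aligned}\tag{2}$$
The index $i$ specifies the example register. Thus $\gamma$ is a sum of $J=L+2m'+2$ non-negative terms.

**Lemma 4 (Two tests).** *The verifier can use a round for either of the following tests, choosing all measurement bases in advance.*

1. *The circuit test uses no data. Its score has mean $\gamma$ and absolute value at most $4J$.*
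2. *The data test uses one example. Its score has mean in $[\eta-\omega,\eta]$ and absolute value at most $4$.*

*As functions of $r$, the scores are Lipschitz with constants $4J$ and $4$, respectively.*

*Proof.* The circuit test chooses one of the $J$ terms of (2) uniformly, obtains an unbiased estimate of it, and multiplies the estimate by $J$. The first two terms are probabilities of events under a $Z$ measurement of all qubits. We describe the other estimates.

*Propagation.* Let $\Lambda_t$ project the clock qubits before position $t$ onto $1$ and those after position $t$ onto $0$. Since $U_t^B$ is a Hermitian unitary,
$$\|\Psi_t-U_t^B\Psi_{t-1}\|^2=\langle\Psi|\,\Lambda_t\,(I-X_t\otimes U_t^B)\,|\Psi\rangle.$$
Measure clock qubit $t$ in the $X$ basis, with outcome $\xi=\pm1$, and the other clock qubits in the $Z$ basis. The estimate is $0$ unless the outcomes satisfy $\Lambda_t$. If they do, it is defined as follows.

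- For a query gate, measure $(c,x)$, send $x$, and take $1-\xi r^c$.
- For any other gate, write $U_t=\sum_Q\alpha_QQ$ with each $Q$ a tensor product of $I,X,Z$. Choose $Q$ with probability $|\alpha_Q|/\|\alpha\|_1$, measure it with outcome $o$, and take $1-\xi\,o\,\mathrm{sgn}(\alpha_Q)\|\alpha\|_1$.

*Coherence and consistency.* Measure the clock in the $Z$ basis. The estimate is $0$ unless the clock reads $0^L$, in which case we use example register $i$ as follows.

- For $\mathrm{coh}_i$, measure the label in the $Z$ basis and the other $n$ qubits in the $X$ basis. Take $1$ if the label is $0$ and the other outcomes are not all $+$. Otherwise take $0$.
- For $\mathrm{con}_i$, measure $x$ and send it. With probability $1/2$, measure the label in the $Z$ basis, with outcome $c$, and take $2(c+(1-c)r^2)$. Otherwise, measure it in the $X$ basis, with outcome $\xi$, and take $-2\xi r$.

Writing $\Phi=\Psi_0$, the last estimate has mean
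$$\sum_x\Big(\|\Phi_{x1}\|^2+\|B_x\Phi_{x0}\|^2-2\,\mathrm{Re}\langle\Phi_{x1}|B_x\Phi_{x0}\rangle\Big)=\mathrm{con}_i(\Psi_0).$$

*The data test.* Ignore the qubits, draw a fresh example, and send its point $x$. Then $\mathbb E[(r-\phi(x))^2]=\eta$, and the labels are independent of $r$ given $x$. The score is

- $(r-y)^2$ in (F), with mean $\eta$;
- $(r-y)(r-y')$ in (D), with mean $\eta$;
- $r^2-2ry+a^2$ in (W), with mean $\eta-(s-a^2)$.

The bounds and Lipschitz constants can be read off from these formulas. ∎

The verifier can also use a round to *read the output*: it measures the output qubits of $C$ in the $Z$ basis. Let $\nu$ be the resulting distribution. In the next lemma, it is essential that the coefficient of $\sqrt\eta$ does not depend on $S$.

**Lemma 5.** *With $K=6L\sqrt M$, every strategy satisfies*
$$d_{\mathrm{TV}}(\nu,\nu_C)\le\delta_0+\sqrt{M\eta}+K\sqrt\gamma.$$

*Proof.* Define
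$$W_t=U_t^B\cdots U_1^B,\qquad\Phi=\sqrt{L+1}\,\Psi_0,\qquad\Psi'=(L+1)^{-1/2}\sum_{t=0}^L|t\rangle\otimes W_t\Phi.$$
The map $\Phi\mapsto\Psi'$ is an isometry. By telescoping and Cauchy–Schwarz,
$$\|\Psi_t-W_t\Psi_0\|^2\le L\sum_{j=1}^L\|\Psi_j-U_j^B\Psi_{j-1}\|^2.$$
Sum this over $t=1,\dots,L$ and add the weight of $\Psi$ on invalid clock states. This gives $\|\Psi-\Psi'\|\le L\sqrt\gamma$. Since $\sqrt{\mathrm{dat}(\cdot)}$ is a seminorm bounded by $2\|\cdot\|$, we obtain
$$\sqrt{\mathrm{dat}(\Psi')}\le\sqrt\eta+2L\sqrt\gamma.\tag{3}$$

Let $e=(\langle\psi_0|\otimes I)\Phi\in\mathcal H_P$. We claim that
$$\|\Psi'-\mathrm{hist}\otimes e\|\le2\sqrt{(L+1)\gamma}+\sqrt{M\,\mathrm{dat}(\Psi')}.\tag{4}$$

*Example circuits.* Here $W_t$ does not act on $\mathcal H_P$, so $\mathrm{dat}(\Psi')=\mathrm{dat}(\Phi)$. The projector onto $\psi_0$ is the product of the commuting projectors $\Pi_0$ and $|v\rangle\langle v|_i$. A union bound and Lemma 3 give
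$$\begin{aligned}
\|\Phi-\psi_0\otimes e\|^2&\le\|(I-\Pi_0)\Phi\|^2+\sum_{i=1}^{m'}\|(I-|v\rangle\langle v|_i)\Phi\|^2\\
&\le4(L+1)\gamma+3m\,\mathrm{dat}(\Phi).
\end{aligned}$$
The isometry maps $\psi_0\otimes e$ to $\mathrm{hist}\otimes e$, which proves (4).

*Query circuits.* All work qubits are ancillas, so $\|\Phi-\psi_0\otimes e\|^2\le(L+1)\gamma$. Since $W_t=I$ for $t\le S$, and $\mathrm{dat}$ is additive over clock values,
$$\mathrm{dat}(e)\le\mathrm{dat}(\Phi)\le\frac{L+1}{S+1}\,\mathrm{dat}(\Psi')\le\frac2{\delta_0}\,\mathrm{dat}(\Psi').$$
We now use a hybrid argument as in [BBBV97]. We order it so that every error term acts on a state of the true computation:
$$W_t(\psi_0\otimes e)-\psi_t\otimes e=\sum_{j\le t}U_t^B\cdots U_{j+1}^B\,(U_j^B-U_j)\,(\psi_{j-1}\otimes e).$$
Only query gates contribute. By Cauchy–Schwarz and smoothness, the norm of this vector is at most
$$\sum_{j=1}^T\Big(\sum_xq_j(x)\,\|(B_x-g(x))e\|^2\Big)^{1/2}\le T\sqrt{\kappa\,\mathrm{dat}(e)}\le\sqrt{M\,\mathrm{dat}(\Psi')}.$$
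This holds for every $t$, which proves (4).

In both cases, (3), (4) and $2\sqrt{L+1}\le3L$ yield
$$\|\Psi-\mathrm{hist}\otimes e\|\le\sqrt{M\eta}+K\sqrt\gamma.$$
If $e=0$, the right side is at least $1$ and there is nothing to prove. Otherwise, it bounds the distance from the unit vector $\Psi$ to the line spanned by $\mathrm{hist}\otimes e$. That distance equals the trace distance between the two corresponding pure states.

Finally, reading the output from $|\mathrm{hist}\rangle$ gives a sample of $\nu_C$ unless $t<2S$. This exception has probability $2S/(L+1)\le\delta_0$. ∎

### 4.2 Sequential Repetition

Choose
$$(k,\tau_{\rm dat})=\begin{cases}\big(\lceil4M/\delta_0^2\rceil,\;0\big)&\text{in (F)},\\[2pt]\big(\lceil81M^2/\delta_0^5\rceil,\;5\sqrt{k/\delta_0}\big)&\text{in (D) and (W)},\end{cases}$$
and
$$R=\max\big\{2k,\lceil(18JK^2)^2/\delta_0^5\rceil\big\},\qquad\tau_{\rm circ}=5J\sqrt{R/\delta_0}.$$
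The verifier acts as follows.

1. It secretly chooses $j^*\in\{1,\dots,R\}$ uniformly.
2. In each round $j<j^*$, it runs the data test with probability $k/R$ and the circuit test otherwise.
3. It keeps one running sum of scores for each test. It rejects as soon as the data sum exceeds $\tau_{\rm dat}$ or the circuit sum exceeds $\tau_{\rm circ}$. It also rejects if it would need more than $2k$ examples.
4. In round $j^*$, it reads the output and stops.

**Lemma 6.** *If $\omega\le\delta_0^2/M$, this protocol $5\delta_0$-emulates $C$ with statistical soundness and a polynomial-time honest prover.*

*Proof.* *Soundness.* We may ignore the limit on the number of examples, since it only adds rejections. Consider the experiment in which all $R$ rounds are test rounds. Let $I_j$ indicate that no rejection occurs before round $j$. Conditioned on the verifier's view of the earlier rounds, the prover uses some strategy in round $j$. Denote its associated quantities by $\eta_j,\gamma_j,\nu_j$, and put
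$$\bar\eta=\frac1R\sum_j\mathbb E[I_j\eta_j],\qquad\bar\gamma=\frac1R\sum_j\mathbb E[I_j\gamma_j].$$

When the experiment stops, the data sum is at most $\tau_{\rm dat}+4$. By Lemma 4, its expectation is at least $k(\bar\eta-\omega)$. Similarly, the circuit sum is at most $\tau_{\rm circ}+4J$, and its expectation is $(R-k)\bar\gamma$. Therefore
$$\bar\eta\le\omega+\frac{\tau_{\rm dat}+4}{k}\le\frac{2\delta_0^2}{M},\qquad\bar\gamma\le\frac{18J}{\sqrt{\delta_0R}}\le\frac{\delta_0^2}{K^2}.$$

The real protocol agrees with this experiment until the qubits of round $j^*$ have been sent. Lemma 5 and Jensen's inequality now give
$$\begin{aligned}
\mathbb E[F(\mathrm{output})]&=\frac1R\sum_j\mathbb E\big[I_j\,\mathbb E_{\nu_j}[F]\big]\\
&\le\mathbb E_{\nu_C}[F]+\delta_0+\sqrt{M\bar\eta}+K\sqrt{\bar\gamma}\;\le\;\mathbb E_{\nu_C}[F]+4\delta_0.
\end{aligned}$$

*Completeness.* First suppose that the prover always sends $|\mathrm{hist}\rangle$ and replies exactly $\phi(x)$. Then $\gamma=\eta=0$, so each running sum has independent increments of non-positive mean. The total variance is at most $16J^2R$ for the circuit sum and $16k$ for the data sum.

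By Kolmogorov's maximal inequality, the sums stay at most $4J\sqrt{R/\delta_0}$ and $4\sqrt{k/\delta_0}$, respectively, except with probability $\delta_0$ each. In (F), the data sum is identically zero. By Chebyshev's inequality, more than $2k$ examples are needed with probability at most $1/k\le\delta_0$. The output that is read is $\delta_0$-close to $\nu_C$. The total error is thus at most $4\delta_0$.

In (F), the prover can follow this strategy, up to negligible gate-synthesis error. In the other settings, let $\zeta=\delta_0/(4JR)$. The prover prepares each copy of $|v\rangle$ to error $\zeta$ by Lemma 2. By repeating label queries, it replies within $\zeta$ of $\phi(x)$, except with probability $\zeta$.

The state errors and failed estimates cost at most $R(m'+1)\zeta\le\delta_0$ in total. The remaining inaccuracy of the replies shifts each running sum by at most $4JR\zeta\le1$, which the thresholds allow for. ∎

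### 4.3 Removing the Verifier's Quantum Abilities

*Proof of Proposition 1.* The verifier of Lemma 6 can toss all its coins in advance. This fixes a basis string $\theta$ for the qubits of all $R$ rounds, with the $Z$ basis used for qubits that it ignores.

*The BB84 verifier.* The verifier sends $H^\theta|d\rangle$ for a uniform $d$. Whenever the prover is supposed to send a qubit, it instead performs a Bell measurement on that qubit and the next BB84 qubit, and it reports the Pauli correction. The verifier takes the corresponding bit of $d$ as its measurement outcome. It flips this bit if the correction anticommutes with the Pauli operator that it intended to measure.

Sending $H^\theta|d\rangle$ is equivalent to sending halves of EPR pairs and measuring the retained halves in the bases $\theta$. Each such measurement can be postponed until its correction has arrived. The honest protocol is then teleportation followed by the original measurement, so completeness is unchanged.

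A dishonest prover can be simulated in the original protocol. The simulator creates the EPR pairs and runs the prover on one set of halves. It applies the reported corrections to the other halves and sends them to the verifier. Hence statistical soundness is also unchanged.

*The classical verifier.* Replace the quantum message by the protocol of Fact 2. Completeness changes negligibly.

For soundness, fix an efficient prover, an efficient test $F$, and the coins that determine $\theta$. The remainder of the interaction, followed by $F$, is an efficient test on $d$ and the prover's memory. It receives the verifier's examples as advice. By Fact 2, its acceptance probability changes by at most $\delta_0$ if we replace the state preparation by ideal BB84 states followed by $\mathcal S$.

The map $\mathcal S$ does not depend on $\theta$. After averaging over the coins, we therefore have a single prover, which may abort, interacting with the BB84 verifier. Statistical soundness applies to this prover. The total error is at most $6\delta_0$. ∎

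## 5 Classical Verification of Quantum Learning Algorithms

### 5.1 Verifying Algorithms That Use Quantum Examples

**Theorem 4 (Formal statement of Theorem 1).** *Let $A$ be a circuit of size $S$ that takes $m\ge1$ copies of $\rho_{\mathcal D}$, and let $\delta\in(0,1)$. In setting (W), assume that $\sqrt{b^2-a^2}\le\delta/(18m)$.*

*Then $A$ can be $\delta$-emulated, on every $\mathcal D$ of the setting, by a BB84 verifier with statistical soundness. Under the assumption of Fact 2, it can also be $\delta$-emulated by a classical verifier with computational soundness. The honest prover uses copies of $\rho_{\mathcal D}$ and classical label queries, and both parties run in time $\mathrm{poly}(S,1/\delta,\lambda)$. The verifier's number of examples is*
$$O(m/\delta^2)\ \text{ in (F)},\qquad O(m^2/\delta^5)\ \text{ in (D)},\qquad O(m^4/\delta^5)\ \text{ in (W)}.$$

*Proof.* Let $\delta_0=\delta/9$. In setting (F), $A$ is an example circuit, and Proposition 1 applies directly.

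For the other settings, let $z_1,\dots,z_m$ be independent. Each equals $x\in\{0,1\}^n$ with probability $2^{-n}(1-\phi(x)^2)/2$, and equals a symbol $\star$ with the remaining probability. Let $A_z$ be the example circuit that runs $A$ with $|v\rangle$ in register $i$ if $z_i=\star$, and that prepares $|z_i,1\rangle$ in this register otherwise. By Lemma 1,
$$\mathbb E_z[\nu_{A_z}]=\nu_A.\tag{5}$$
The verifier samples $z$, announces it, and applies Proposition 1 to $A_z$ with fresh examples. The guarantees of the proposition hold conditioned on everything that happened before. In the computational case, this is because the prover's conditional state can be treated as advice.

In setting (D), $m$ double examples give an exact sample of $z$, and (5) completes the proof.

In setting (W), the verifier samples $z$ with the prover's help. Put $\sigma=\delta_0^2/(4m^2)$, so that $\omega\le\sigma\le\delta_0^2/M$. The verifier draws $k'=\lceil5/(\delta_0\sigma^2)\rceil$ examples $(x_j,y_j)$, sends all the points, and receives replies $r_j\in[-1,1]$. Writing a bar for the average over $j$, it rejects if
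$$Y:=\overline{r_j^2-2r_jy_j}+a^2>2\sigma.$$
Otherwise, it chooses distinct indices $j_1,\dots,j_m$ uniformly. It sets $z_i=x_{j_i}$ with probability $(1-r_{j_i}^2)/2$, and $z_i=\star$ otherwise.

To analyse this step, let $\Delta=\overline{(r_j-\phi(x_j))^2}$. Then $Y=\Delta-(s-a^2)+\Xi$, where
$$\Xi=s-\overline{\phi(x_j)^2}-2\,\overline{r_j\,(y_j-\phi(x_j))}.$$
Given all points and replies, the labels are independent with means $\phi(x_j)$. Hence $\mathbb E[\Xi^2]\le5/k'$, and $|\Xi|\le\sigma$ except with probability $\delta_0$.

When $|\Xi|\le\sigma$, replies with $\Delta\le\sigma$ are accepted. The honest prover achieves $\Delta\le\sigma$ by label queries, except with probability $\delta_0$. Conversely, when $|\Xi|\le\sigma$, acceptance implies $\Delta\le4\sigma$ for any prover.

Define $z'$ from the same indices, using $\phi(x_j)$ in place of $r_j$ and regardless of rejection. Then $z'$ has exactly the distribution in (5). If $\Delta\le4\sigma$, the two strings can be coupled so that they differ with probability at most
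$$\frac m2\,\overline{|r_j^2-\phi(x_j)^2|}\le m\sqrt\Delta\le\delta_0.$$
This step therefore adds at most $3\delta_0$ to each of the completeness and soundness errors. The total is at most $9\delta_0=\delta$. ∎

Recall that an *$\alpha$-agnostic learner* for a class $\mathcal B$ outputs, with probability at least $1-\delta$, a hypothesis $h$ with
$$\mathrm{err}_{\mathcal D}(h)\le\alpha\cdot\mathrm{opt}_{\mathcal D}(\mathcal B)+\varepsilon.\tag{6}$$
Here $\mathrm{err}_{\mathcal D}$ is the misclassification probability, and $\mathrm{opt}_{\mathcal D}(\mathcal B)$ is its minimum over $\mathcal B$.

**Corollary 1 (Learnable classes are verifiable).** *Suppose that $\mathcal B$ has a polynomial-time $\alpha$-agnostic learner that uses copies of $\rho_{\mathcal D}$ and outputs efficiently evaluable hypotheses. Apply Theorem 4 with error $\delta/3$ to this learner, run with parameters $(\varepsilon/2,\delta/3)$.*

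*With the honest prover, the verifier outputs an $h$ satisfying (6) with probability at least $1-\delta$. With a dishonest prover, it outputs an $h$ violating (6) with probability at most $\delta$. For the classical verifier, the second statement concerns efficient provers.*

*Proof.* Completeness is immediate. For soundness, let $F$ estimate $\mathrm{err}_{\mathcal D}(h)$ from fresh examples to within $\varepsilon/5$, with failure probability $\delta/6$. It accepts if the estimate exceeds $\alpha\cdot\mathrm{opt}_{\mathcal D}(\mathcal B)+3\varepsilon/4$. The examples and a sufficiently precise threshold are given as advice, so $F$ is efficient.

We have $\mathbb E_{\nu_A}[F]\le\delta/3+\delta/6$. The probability of outputting a hypothesis that violates (6) is therefore at most $\mathbb E[F(\mathrm{output})]+\delta/6\le\delta$. ∎

For the parity and Fourier-sparse learners of [CHINS24], $m$ does not depend on $n$. Corollary 1 verifies them with a number of examples independent of $n$, and with no sparsity promise on $\mathcal D$.

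### 5.2 Verifying Adaptive Query Algorithms

**Theorem 5 (Formal statement of Theorem 2, first part).** *In setting (F), let $A$ be a circuit of size $S$ with $T$ quantum queries. Then $A$ can be $\delta$-emulated on every $g$ on which it is $\kappa$-smooth, with the two kinds of verifier and soundness of Theorem 4. The prover uses quantum queries, the verifier uses $O(\kappa T^2/\delta^3)$ random examples, and both run in time $\mathrm{poly}(S,\kappa,1/\delta,\lambda)$.*

*Proof.* Apply Proposition 1 with $\delta_0=\delta/6$ and $M=2\kappa T^2/\delta_0$. ∎

The prover in Theorem 5 queries in superposition even if $A$ is classical. We now show that this cannot be avoided.

Say that a protocol *decides* a promise problem if the honest interaction gives the correct answer with probability at least $2/3$, and no dishonest prover causes a wrong answer with probability above $1/3$. Every dishonest prover in our lower bounds uses at most the honest prover's oracles and has only polynomial overhead over it. The bounds hold even for quantum verifiers and quantum communication.

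Let $\ell+2$ be a power of two, and let $2^n=(\ell+2)2^\ell$. View $g$ as a table with rows $u\in\{0,1\}^\ell$. Row $u$ stores the $\ell$ bits of a string $\pi(u)$ and two signs $g_1(u),g_2(u)$. In the *pointer problem*, we are promised that $\pi$ is a permutation and that, for some $\beta\in\{\pm1\}$,
$$g_2(\pi(u))=\beta\,g_1(u)\qquad\text{for all }u.$$
The task is to find $\beta$.

**Theorem 6 (Formal statement of Theorem 2, second part).** *The pointer problem has a $1$-smooth classical algorithm with $\ell+2$ queries. By Theorem 5, it can thus be decided efficiently from $O(n^2)$ random examples. If the verifier uses $k$ random examples and the honest prover accesses the data only through $q$ classical queries, then deciding it requires $k+q=\Omega(2^{\ell/2})$.*

*Proof.* The algorithm chooses $u$ uniformly and reads $\pi(u)$, $g_1(u)$ and $g_2(\pi(u))$. It queries each column once, at a uniformly distributed row. Hence it is $1$-smooth.

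For the lower bound, call a query or example *left* if it concerns $\pi$ or $g_1$, and *right* if it concerns $g_2$. We may assume that the examples are drawn at the start, that a left query reveals all of $(\pi(u),g_1(u))$, and that no query is repeated. An example still reveals only one entry of the table.

The dishonest prover $P^*$ runs $P$ with one change. It negates the answer to a right query $u'$ whenever $u'=\pi(u)$ for an earlier left query $u$.

We compare this with an auxiliary experiment $E_\beta$. In it, $\pi$ is a uniform permutation, and $g_1,g_2$ are independent uniform tables. The honest parties are run on these tables, except that a right query $u'=\pi(u)$, with $u$ an earlier left query, is answered by $\beta g_1(u)$. Call all other right accesses *free*, including the right examples. Let $\mathrm{Bad}$ be the event that $u'=\pi(u)$ for some free right access $u'$ and some left access $u$, in either order.

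The following three experiments are identical until $\mathrm{Bad}$ occurs:

- the experiment $E_\beta$;
- the honest protocol on a uniform instance with sign $\beta$;
- the protocol with $P^*$ on a uniform instance with sign $-\beta$.

To see this, fix $\pi$. As long as $\mathrm{Bad}$ has not occurred, the free right accesses to a real instance correspond to entries of $g_1$ that no left access has touched. Their values are therefore independent uniform signs, as in $E_\beta$. All other right queries receive the answer $\beta g_1(u)$ in all three experiments.

It remains to bound the probability of $\mathrm{Bad}$ in $E_\beta$. This experiment evaluates $\pi$ at no more than $k+q$ points. We may thus replace $\pi$ by a uniform function, at a cost of $(k+q)^22^{-\ell}$, breaking ties in favour of the earliest left query. Except with probability $k^22^{-\ell}$, the examples lie in distinct rows.

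Now consider a pair consisting of a left access $u$ and a right access $u'$, at the moment when the later of the two addresses has just been chosen. If $u$ has already been queried, then $u'=\pi(u)$ would not be free. Otherwise, at most one bit of $\pi(u)$ has been revealed, and $u'=\pi(u)$ has probability at most $2^{1-\ell}$. A union bound gives
$$\Pr[\mathrm{Bad}]=O\big((k+q)^22^{-\ell}\big).$$
On a uniform instance with sign $-\beta$, the prover $P^*$ therefore causes the wrong answer with probability at least $2/3-O((k+q)^22^{-\ell})$. ∎

## 6 Limitations of Universal Verification

**Theorem 7 (Formal statement of Theorem 3).** *Let $m$ be a sufficiently large power of two, and let $n\ge m$. In each of the following cases there is a promise problem, efficiently solvable with error $1/10$ from the stated number of copies of $\rho_{\mathcal D}$, such that every protocol deciding it with $k$ verifier examples satisfies the stated bound.*

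1. *$O(m)$ copies, setting (F): $k=\Omega(m)$.*
2. *$O(m)$ copies, setting (D): $k=\Omega(m^2)$.*
3. *$O(1)$ copies, single labels and no promise on $s$: $k=\Omega(2^{n/2})$.*
4. *$O(1)$ copies, setting (F), with an honest prover that has $m_P$ copies of $\rho_{\mathcal D}$ and no queries: $k(k+m_P)=\Omega(2^n)$.*

*Proof.* For Points 1–3, we use the simulation argument of [MS23, CHINS24, CEHINS24]. The problem is to distinguish a fixed distribution $\mathcal D_0$, whose oracles are easy to simulate, from a family of alternatives. A dishonest prover can run $P$ on $\mathcal D_0$. The verifier's samples under $\mathcal D_0$ and under any mixture of alternatives must therefore have total variation distance at least $1/3$.

*Point 1.* Distinguish $g\equiv1$ from a function that is $-1$ on a $1/m$ fraction of the points. Measuring $O(m)$ copies suffices. The distance between the verifier's samples is at most $k/m$.

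*Point 2.* Distinguish $\phi\equiv0$ from $\phi=m^{-1/2}\chi_t$, where $\chi_t(x)=(-1)^{t\cdot x}$ and $t$ is uniform. Apply $H^{\otimes n}$ to each of $O(m)$ copies and measure. By (1), an alternative gives the outcome $(t,1)$ with probability at least $1/(2m)$. Under $\mathcal D_0$, outcomes with last bit $1$ are uniform. Looking for a repeated outcome with last bit $1$ thus solves the problem.

The likelihood ratio of one double example is $(1+y\phi(x))(1+y'\phi(x))$. The chi-squared divergence between the verifier's samples hence satisfies
$$1+\chi^2=\mathbb E_{t,t'}\Big[\Big(\mathbb E_x\big(1+\chi_t(x)\chi_{t'}(x)/m\big)^2\Big)^k\Big]\le e^{k/m^2}+2^{-n}e^{2k/m}.$$
For $k\le m^2/10$ and $n\ge m\ge3$, this gives $d_{\mathrm{TV}}\le\frac12\sqrt{\chi^2}<1/3$.

*Point 3.* Distinguish $\phi\equiv0$ from a uniformly random Boolean function. The purity of $\rho_{\mathcal D}$ is $1/4+2^{-n-2}$ in the first case and $1$ in the second, so $O(1)$ swap tests suffice. The verifier's samples are identically distributed unless a point repeats, which has probability at most $k^22^{-n}$.

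*Point 4.* We are promised that flipping the first bit of $x$ always multiplies $g(x)$ by the same sign $\beta$, and the task is to find $\beta$. If measuring the label qubit of an example gives $1$, then an $X$ measurement of its first qubit gives $\beta$. Hence $O(1)$ copies suffice.

Choose $g$ uniformly among the functions with sign $\beta$. It has one independent value for each pair of points that differ only in the first bit. Resample these values on the pairs hit by the verifier's examples, and call the result $g'$. Then $g'$ has the same distribution as $g$ and is independent of the verifier's examples.

The quantum examples of $g$ and $g'$ have inner product at least $1-2k2^{-n}$. Their $m_P$-fold tensor powers are therefore within trace distance $2\sqrt{km_P2^{-n}}$. Moreover, for either value of $\beta$, the verifier's examples are within distance $k^22^{-n}$ of uniformly labelled points.

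Now let the true function be uniform with sign $-\beta$. The dishonest prover runs $P$ on examples of an independent $g'$ with sign $\beta$. It can prepare these efficiently, because $2m_P$-wise independent values give the same average state. By the preceding bounds, the verifier outputs $\beta$ with probability at least
$$2/3-2k^22^{-n}-2\sqrt{km_P2^{-n}}.$$
This must be at most $1/3$, which proves the claim. ∎

**Remark 1.** The classical verifier of Theorem 4 cannot be made statistically sound. The Forrelation of two functions $g,h$ is
$$\mathrm{Forr}(g,h)=2^{-3n/2}\sum_{x,x'}g(x)(-1)^{x\cdot x'}h(x').$$
Quantum examples of $g$ and $h$ are obtained from those of their concatenation by measuring the selector bit. Apply $H^{\otimes n}$ to an example of $g$, controlled on its label qubit. The result has inner product $(1+\mathrm{Forr}(g,h))/2$ with the example of $h$. Swap tests therefore solve the Forrelation problem from $O(1)$ copies, and Theorem 4 applies with $m=O(1)$. However, this problem has no efficient classical interactive proof that is sound against unbounded provers, even if the verifier can make queries [BHNST26].
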